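\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Asymptotic Number of Exceptional Rank Words\\ for the Vasc Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordering the variables and passing to cumulative gaps turns the
$n$-variable Vasc inequality into $(n-1)!$ polynomial inequalities, one
for each normalized rank word. For $n=9$ and $n=11$, computations have
shown that over ninety percent of these polynomials have no negative
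coefficient. We determine what happens as $n\to\infty$. The number of
words with a negative coefficient is asymptotic to
$(\frac72-\frac{32}{9}\log2)\,(n-2)!$. After multiplication by any
positive power of the sum of the gaps, it is asymptotic to
$(\frac13+\frac49\log2)\,(n-2)!$, uniformly in the power. Thus, although
the inequality is false for every $n\geq12$, one difference substitution
proves it on all but a proportion $O(1/n)$ of the order cones. We also
describe almost all exceptional words explicitly. The proof uses no
machine computation.
\end{abstract}

\section{Setup}

\subsection{Convention}

Positions are residues modulo $n$. The Vasc inequality is the assertion
that
\[
 C(x)=\sum_i\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}}
\]
is nonnegative for positive $x$. Let $\W_n$ be the set of the $(n-1)!$
permutations $w=(w_0,\ldots,w_{n-1})$ of $0,\ldots,n-1$ with $w_0=0$.
In the \emph{rank word} $w$, position $i$ has rank $\tau_i=n-w_i$ from
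the top and rank $\bar\tau_i=w_i+1$ from the bottom. The order cone of
$w$ is parametrized by nonnegative gaps $g_1,\ldots,g_n$ through
\[
 X_k=g_k+\cdots+g_n,\qquad x_i=X_{\tau_i}.
\]
Put
\[
 P_w(g)=C(x)\prod_i(x_i+x_{i+1}),\qquad H=g_1+\cdots+g_n.
\]
For an integer $\nu\geq0$, let $\E_n^\nu$ be the set of $w\in\W_n$ for
which $H^\nu P_w$ has a negative coefficient. Let $\E_n^*$ be the set
of $w$ for which $RP_w$ has a negative coefficient for every homogeneous
real polynomial $R$ with $R(0,\ldots,0,1)>0$. Then
\begin{equation}\label{eq:chain}
 \E_n^0\supseteq\E_n^1\supseteq\E_n^2\supseteq\cdots\supseteq\E_n^*.
\end{equation}

\subsection{Related work}

Testing the coefficients on each order cone is Yang's method of
difference substitution; see Xia and Yang~\cite{xiayang}. The
multipliers $H^\nu$ come from P\'olya's theorem. Castle, Powers, and
Reznick~\cite{cpr} characterize the forms with zeros to which that
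theorem extends. Our lower bound for $|\E_n^*|$ uses an idea from this
theory: a negative term that is minimal at a zero survives
multiplication.

The Vasc inequality fails for even $n\geq6$ and for odd $n\geq13$, as
recorded in~\cite{guo}. Indeed, by a theorem of Elbert~\cite{elbert},
$n^{-1}\inf C$ tends to about $-0.022$. Guo, Qiu, Cao, and
Feng~\cite{guo} prove the case $n=9$ cone by cone, settling $36{,}815$
of the $8!$ cones by coefficients alone. Xu and Yu~\cite{xuyu} prove
the case $n=11$ and compute $|\E_{11}^0|=270{,}183$. These two
enumerations are the closest earlier work, and we take the rank words
and the exception set from~\cite{xuyu}. An independent proof for $n=11$
by Guo, Qiu, Cao, Feng, and Gao~\cite{guo11} uses no order cones.

For a different cyclic inequality, Javaheri~\cite{javaheri} shows,
under conditions on its exponents, that any given values admit a valid
arrangement. We ask how many arrangements are certified for all values
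at once. We know of no earlier asymptotic result on the sets
in~\eqref{eq:chain}.

\subsection{Statement}

\begin{theorem}\label{thm:main}
Let
\[
 \kappa_0=\frac72-\frac{32}{9}\log2=1.0354\ldots,\qquad
 \kappa_1=\frac13+\frac49\log2=0.6413\ldots.
\]
As $n\to\infty$,
\begin{align*}
 |\E_n^0|&=\bigl(\kappa_0+O(n^{-1/21})\bigr)\,(n-2)!,\\
 |\E_n^\nu|&=\bigl(\kappa_1+O(n^{-1/21})\bigr)\,(n-2)!
 \qquad\text{uniformly in }\nu\geq1.
\end{align*}
The second formula also holds for $|\E_n^*|$.
\end{theorem}

\subsection{Proof strategy}

Section~\ref{sec:reductions} defines typical words and finds two
patterns that force a negative coefficient. The main task is to show
that a typical word without these patterns has none.
Section~\ref{sec:local} compares the summands of $C$ coefficientwise
and confines the negative coefficients to a narrow class of monomials.
Section~\ref{sec:expansion} treats that class by expanding at a
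constant tuple. Section~\ref{sec:assembly} counts the patterns.

\section{Reductions}\label{sec:reductions}

Throughout, $n$ is sufficiently large and implied constants are
absolute. We write $F\preceq G$ if the polynomial $G-F$ has nonnegative
coefficients in $g$. Any two of the $X_k$ are comparable in this order.
Indices of gaps are called \emph{levels}. Put
\[
 S_k=\{i:\tau_i\leq k\},\qquad K=\lfloor n^{1/5}\rfloor,\qquad
 h=n^{1/20},\qquad \lambda=\log^2n.
\]
Let $M,m,m'$ be the positions with $\tau=1,n,n-1$, respectively.

\subsection{Clearing the denominators}

Fix $\nu\in\{0,1\}$. The \emph{edge} $i$ joins positions $i$ and $i+1$
and carries the form $L_i=x_i+x_{i+1}$. If $\nu=1$, we add one more
edge, a loop at $M$, carrying $2x_M=2H$. For a set $F$ of edges let
$D_F=\prod_{e\in F}L_e$, and let $D$ be the product over all edges.
The polynomial to be studied is
\[
 P=DC=(2H)^\nu P_w,\qquad C=\sum_i\frac{x_{i-1}-x_i}{L_i}.
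\]
Let $L_e(k)\in\{0,1,2\}$ be the coefficient of $g_k$ in $L_e$. It is
positive exactly when $e$ meets $S_k$, which happens for at most $3k$
edges. Moreover, $\sum_eL_e(k)=2(k+\nu)$.

\subsection{Typical rank words}

For $k\leq l<n$, consider the pairs formed by a position in $S_k$ and a
position outside $S_l$. Let $Q(k,l)$ count those at cyclic distance
two, and let $N(k,l)$ count those at distance one or two. A position is
\emph{extreme} if $\tau_i\leq K$ or $\bar\tau_i\leq K$. Two extreme
positions at distance at most four form a \emph{close pair}. An integer
is \emph{central} if it lies strictly between $n^{0.55}$ and
$n-n^{0.55}$.

\begin{definition}
Let $\beta$ be a sufficiently large absolute constant. A word is
\emph{typical} if the following hold, with $k\leq l\leq l'<n$ arbitrary.
\begin{itemize}
\item[(T1)] For all integer intervals $R_0,\ldots,R_3\subseteq[1,n]$,
the number of $i$ with $\tau_{i+r}\in R_r$ for $0\leq r\leq3$ differs
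from $\mu=n^{-3}\prod_r|R_r|$ by at most
$\beta(\sqrt{\mu\log n}+\log n)$.
\item[(T2)] There is at most one close pair, and every run of
consecutive positions with $\tau_i>n/2$ has length at most $\lambda$.
\item[(T3)] If $k\geq h$ and $Q(k,l)=Q(l,l')=0$, then $N(k,l')=0$.
\item[(T4)] If $k<h$, $Q(k,l)=0$, $Q(l,l')\leq2$ and $N(k,l')>0$, then
$l'\geq n-K$.
\item[(T5)] If two extreme positions are adjacent, then $\tau$ is
central at $M\pm2$, $m\pm2$ and $m'\pm2$.
\item[(T6)] If $M=m+1$, the word obtained by deleting $m$ and $M$
satisfies (T1) and (T3) with $n-2$ in place of $n$.
\end{itemize}
\end{definition}

Condition (T1) gives
\begin{equation}\label{eq:qlower}
 Q(k,l)\geq k(n-l)/n-O(\log n).
\end{equation}
Hence $N(k,l')\leq4\min(k,n-l')\leq4Q(k,l)+4Q(l,l')+O(\log n)$.
Together with (T3), this yields
\begin{equation}\label{eq:nq}
 N(k,l')\leq\lambda\bigl(Q(k,l)+Q(l,l')\bigr)
 \qquad(h\leq k\leq l\leq l'<n).
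\end{equation}

\begin{lemma}\label{lem:typical}
The proportion of words that are not typical is
$O(n^{-21/20}\log^6n)$.
\end{lemma}
\begin{proof}
The conditions are invariant under rotation, so we may take $\tau$ to
be a uniform random permutation. We use the following form of
McDiarmid's inequality~\cite{mcdiarmid}. Suppose that a function
$Z\geq0$ of $\tau$ changes by $O(1)$ under a transposition, and that
whenever $Z=s$, some $O(s)$ values of $\tau$ certify $Z\geq s$. Then
its median $\mu_0$ satisfies
\[
 \Pr(|Z-\mu_0|\geq t)\leq4\exp\bigl(-t^2/(\beta_0(\mu_0+t))\bigr)
 \qquad(t>0),
\]
where $\beta_0$ depends only on the two implied constants. Each count
in (T1) has these properties and has mean $\mu+O(1)$. Integrating the
tail shows that its mean and median differ by $O(\sqrt\mu+1)$. A union
bound over at most $n^8$ choices shows that (T1) fails with probability
$O(n^{-2})$.

Two close pairs occur with probability $O(K^4/n^2)$, and a long run
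with probability at most $n(0.6)^\lambda$. This handles (T2). Two
extreme positions are adjacent with probability $O(K^2/n)$. If they
form the only close pair, the positions listed in (T5) are not extreme.
Given the places of all extreme ranks, each listed position then has a
noncentral rank with probability $O(n^{-0.45})$. Thus (T5) adds
$O(n^{-21/20})$.

For $1\leq y,z\leq n$, consider the following event. Both $m\pm2$ have
$\bar\tau\leq\lambda n/y$, and some $i'$ with $\bar\tau_{i'}\leq z$ is
adjacent to some $i\notin\{m,m\pm2\}$ with $\tau_i\leq2y$. Fix the rank
of $i'$ and the sign of $i-i'$, and expose $m$ and $i'$. If
$i'\neq m\pm2$, the conditional probability is $O((\lambda/y)^2y/n)$.
The case $i'=m\pm2$ has probability $O(1/n)$, and the conditional
probability is then $O((\lambda/y)(y/n))$. The event therefore has
probability $O(z\lambda^2/(ny))$.

Suppose that (T1) holds and (T3) fails. By~\eqref{eq:qlower},
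$n-l\leq\lambda n/k$ and $n-l'\leq\lambda$. Also $m\pm2\notin S_l$, and
the pairs counted by $N(k,l')$ are adjacent. So the event occurs with
$z=\lambda$ and a power of two $y\in(k/2,k]$. Summing over $y>h/2$
gives $O(\lambda^3/(nh))$.

If (T1) holds and (T4) fails, then $M\pm2\in S_l$ and
$l\leq\lambda n/(n-l')$. The event with top and bottom interchanged
occurs with $z=h$ and a power of two $y>K/2$. This gives
$O(h\lambda^2/(nK))$. Finally, given $M=m+1$, the shortened word is
uniform, so the preceding bounds also cover (T6).
\end{proof}

\subsection{Derivatives at a constant tuple}

Let $k_1\leq\cdots\leq k_r<n$ be a list of levels. For
$J\subseteq\{1,\ldots,r\}$, let $\partial_Jf$ be the derivative of $f$
with respect to the variables $g_{k_t}$, $t\in J$, evaluated at
$g=(0,\ldots,0,\frac12)$. At this point every $L_e$ equals one. We
abbreviate $\partial_{\{s,t\}}$ to $\partial_{st}$, and similarly for
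other sets. For $s<t$ put $Q_{st}=Q(k_s,k_t)$ and $N_{st}=N(k_s,k_t)$.
The coefficient of
\begin{equation}\label{eq:monomial}
 g^\alpha=g_{k_1}\cdots g_{k_r}\,g_n^{\,n+\nu-r}
\end{equation}
in $P$ is a positive multiple of $\partial_{\{1,\ldots,r\}}P$.

For $k\leq l\leq l'<n$, let $\chi$ be the indicator of $S_l$ and $\psi$
the indicator of the complement of $S_{l'}$. Define
\begin{align*}
 \Theta(k,l,l')&=\sum_{i\in S_k}
 \bigl(\psi_{i+1}(1-\chi_{i-1})-\psi_{i-1}(1+\chi_{i+1})\bigr),\\
 \Delta(k,l,l')&=(k+\nu)Q(l,l')+\Theta(k,l,l').
\end{align*}
Clearly
\begin{equation}\label{eq:theta}
 \Theta(k,l,l')\geq-2\min\bigl(k,N(k,l')\bigr).
\end{equation}

\begin{lemma}\label{lem:derivatives}
Let $s<t<u$.
\begin{itemize}
\item[(a)] $\partial_JC=0$ for $|J|\leq1$, and $\partial_{st}C=Q_{st}$.
\item[(b)] If $Q_{st}=0$, then $\partial_{stu}C=2\Theta(k_s,k_t,k_u)$
and $\partial_{stu}P=2\Delta(k_s,k_t,k_u)$.
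\item[(c)] If $|J|=p\geq3$ and $s,t,u$ are the three least elements of
$J$, then $|\partial_JC|\leq2^{p+1}p!\,(Q_{st}+N_{su})$.
\end{itemize}
\end{lemma}
\begin{proof}
For any $c$, summation by parts gives
\begin{equation}\label{eq:T}
 C=\sum_iT_i,\qquad
 T_i=(x_i-c)\Bigl(\frac1{L_{i+1}}-\frac1{L_i}\Bigr)
 =\frac{(x_i-c)(x_i-x_{i+2})}{L_iL_{i+1}}.
\end{equation}
Taking $c=\frac12$ and $x_i=\frac12+y_i$, we get
\[
 C=\frac12\sum_i(y_i-y_{i+2})^2
 +\sum_i\bigl(y_iy_{i+2}^2-y_i^3-2y_i^2y_{i+1}+2y_iy_{i+1}y_{i+2}\bigr)
 +O(|y|^4).
\]
Differentiation in $g_k$ is differentiation along the indicator of
$S_k$. Since these sets are nested, (a) follows.

For (b), let $\chi,\chi'$ be the indicators of $S_{k_t},S_{k_u}$. Group
the third derivative by the position $i\in S_{k_s}$ on which the first
derivative acts. Both indicators equal one at $i\pm2$, so the first two
cubic terms cancel. The other two give
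\[
 -4(\chi'_{i+1}+\chi_{i+1}+\chi_{i-1})
 +2(\chi_{i+1}+\chi'_{i+1}+\chi_{i-1}\chi'_{i+1}
 +\chi'_{i-1}\chi_{i+1}+\chi_{i-1}+\chi'_{i-1}).
\]
With $\chi'=1-\psi$, this is twice the $i$th summand of $\Theta$. The
formula for $P$ follows from Leibniz's rule, since $Q_{st}=Q_{su}=0$
and $\partial_sD=2(k_s+\nu)$.

For (c), let $f=A/L$ be a summand $(x_{i-1}-x_i)/L_i$ of $C$. Then
\[
 \partial_Jf=(-1)^{p-1}(p-1)!\sum_{v\in J}\partial_vA
 \prod_{v'\in J\setminus\{v\}}\partial_{v'}L.
\]
If $\{i-1,i,i+1\}$ misses $S_{k_s}$ or lies inside $S_{k_u}$, this
equals $(-2)^{p-2}(p-1)!\,\partial_{st}f$. There are at most $2N_{su}$
other indices $i$, and for each the two expressions differ by at most
$2^pp!$. Sum over $i$ and use (a).
\end{proof}

\subsection{Two obstructions}

\begin{definition}
A \emph{cubic obstruction} is a triple $k\leq l\leq l'<n$ with
$Q(k,l)=0$ and $\Delta(k,l,l')<0$. A word has the \emph{boundary
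obstruction} if $\nu=0$, $M=m+1$ and $\tau_{m-1}<\tau_{m-2}$.
\end{definition}

Suppose that $\nu=0$ and $M=m+1$, and write
$(x_{m-2},\ldots,x_{m+3})=(z,a,b,u,d,e)$. Let $C'$ and $D'$ belong to
the cycle with $b$ and $u$ deleted. Its new edge carries $L=a+d$. Put
$\Sigma=b+d+2u$. The coefficient of $g_1^1$ in $P$ is
$\partial P/\partial u$ at $u=X_2$, and
\begin{equation}\label{eq:deletion}
\begin{split}
 \frac{\partial P}{\partial u}
 ={}&(a+b)\Sigma\,\frac{D'C'}{L}+\Sigma(z-a)(d-b)\frac{D'}{L^2}\\
 &+\frac{(a+b)D'}{L(d+e)}\bigl((u-a)(b+2u-e)+(u-e)(b+u)\bigr).
\end{split}
\end{equation}
To check this, differentiate $P=(a+b)(b+u)(u+d)\,CD'/L$ using
\[
 C=C'+\frac{(z-a)(d-b)}{(a+b)L}+\frac{u-a}{d+e}
 +\frac{a-b}{b+u}+\frac{b-u}{u+d}.
\]

\begin{lemma}\label{lem:obstruction}
Either obstruction gives $P$ a negative coefficient. If a cubic
obstruction has $Q(l,l')=0$, then $w\in\E_n^*$.
\end{lemma}
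\begin{proof}
For a cubic obstruction, apply Lemma~\ref{lem:derivatives}(b) to the
list $k,l,l'$. If also $Q(l,l')=0$, then $\partial_JC=0$ for all proper
subsets $J$ of $\{1,2,3\}$. Hence
$\partial_{123}(RP_w)=2R(0,\ldots,0,\frac12)\,\Theta<0$ for every
admissible $R$.

For the boundary obstruction, let $l=\tau_{m-1}$, so that
$2\leq l\leq n-2$. Set $g_l=v$, $g_{n-1}=1$ and all other gaps to zero.
Then $b=0$, $z=1$, $u=a=1+v$, $d,e\in\{1,1+v\}$ and $C'=O(v^2)$.
Formula~\eqref{eq:deletion} becomes $2^{n-4}(-3v+u-e)+O(v^2)$. So the
coefficient of $g_1g_lg_{n-1}^{n-2}$ is negative.
\end{proof}

\section{Coefficientwise nonnegativity certificates}

Call the monomial~\eqref{eq:monomial} \emph{degenerate} if $\nu=0$,
$M=m+1$ and $k_1=1$.

\subsection{Locating the negative coefficients}\label{sec:local}

In this subsection $w$ is typical and $[g^\alpha]P<0$.

\subsubsection{A random labelling of the edges}

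Since $x_{i-1}-x_i+L_i\succeq0$, we have $P+nD\succeq0$, and so
$[g^\alpha]D>0$. Whenever $fD$ is a polynomial, put
\[
 \av f=[g^\alpha](fD)\big/[g^\alpha]D.
\]
Thus $\av C<0$. Label the edges by levels $\xi_e$, using each level $k$
exactly $\alpha_k$ times, with probability proportional to
$\prod_eL_e(\xi_e)$. Probabilities in this subsection refer to this
labelling. If $L^I$ denotes the part of a linear form $L$ with levels
in $I$, then
\[
 \Pr(\xi_e\in I_e\text{ for all }e\in F)
 =\Bigl\langle\prod_{e\in F}L_e^{I_e}/L_e\Bigr\rangle.
\]
Say that $(X_k,X_l)$ \emph{spans} a nonempty set $I$ if
$I\subseteq[k,l)$.

\begin{lemma}\label{lem:span}
\leavevmode
\begin{itemize}
\item[(a)] If $(u,v)$ spans $I$, then $uL_e^I\preceq(u-v)L_e$.
\item[(b)] If the edge $f$ meets $S_k$ and $k\leq l<n$, then
$\Pr(k\leq\xi_e\leq l)\leq2\Pr(\xi_f\leq l)$.
\item[(c)] Let $(u,v)$ and $(u',v')$ span $I$, with $L_j\preceq2u$ and
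$L_{j+1}\preceq2u'$. For $e\neq f$ and $F\supseteq\{e,f,j,j+1\}$,
\[
 L_e^IL_f^ID_{F\setminus\{e,f\}}
 \preceq4(u-v)(u'-v')D_{F\setminus\{j,j+1\}}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
For (a), we check $ux^I\preceq(u-v)x$ for each endpoint value $x$. If
$x\preceq v$, then $x^I=0$. If $x\succeq u$, use $x^I\preceq u-v$.
Otherwise $x^I\preceq x-v$ and $(u-v)x-u(x-v)=v(u-x)\succeq0$.

For (b), we may assume $e\neq f$. Let $u$ be the larger endpoint value
of $f$, and let $v=X_{l+1}$ and $I=[k,l]$. Then
$L_e^IL_f\preceq2(u-v)L_e\preceq2L_f^{[1,l]}L_e$.

For (c), name the edges so that $e\neq j+1$ and $f\neq j$. If $e=j$,
then $L_e^I\preceq2(u-v)$. Otherwise $L_e^IL_j\preceq2(u-v)L_e$ by (a).
Multiply by the corresponding inequality for $f$ and $j+1$, and by the
remaining forms.
\end{proof}

\subsubsection{Absorbing the negative summands}

Put $k_0=\lfloor0.64n\rfloor$ and use~\eqref{eq:T} with $c=X_{k_0+1}$.
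The positions fall into two \emph{sides}: $i$ is \emph{upper} if
$\tau_i\leq k_0$, and \emph{lower} otherwise. Its \emph{depth} is
$\tau_i$ in the first case and $\bar\tau_i$ in the second.

An index $i$ is \emph{negative} if $i+2$ is on the same side and has
smaller depth. For every other index, the numerator of $T_i$ has
nonnegative coefficients. An index $j$ is a \emph{donor} if $j$ is
upper and $j+2$ is lower, or if $j$ is lower and both $j-1$ and $j+2$
are upper.

\begin{lemma}\label{lem:compare}
Let $i$ be negative, and let $j\notin\{i-1,i,i+1\}$ be a donor on the
same side. Suppose that the depth of $j$ is at most that of $i+2$ and
that $x_{j+1}\preceq x_{i+1}$. Then $-\av{T_i}\leq\frac12\av{T_j}$ on
the upper side, and $-\av{T_i}\leq\av{T_j}$ on the lower side.
\end{lemma}
\begin{proof}
Write $(x_i,x_{i+1},x_{i+2})=(b,y,a)$ and
$(x_j,x_{j+1},x_{j+2})=(a',y',z)$. The four edges involved are
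distinct, so it suffices to compare after cross-multiplication. On the
upper side,
\[
 2(b-c)(a-b)\preceq(a-c)(a'-z),\quad
 (a-c)(a'+y')\preceq(a'-c)(a+y),\quad y'+z\preceq b+y.
\]
The first follows from $2(b-c)(a-b)\preceq(a-c)^2$. The second follows
from $(a'-c)(a+y)-(a-c)(a'+y)=(a'-a)(c+y)$. Together they give
\[
 2(b-c)(a-b)L_jL_{j+1}\preceq(a'-c)(a'-z)L_iL_{i+1}.
\]
On the lower side, multiply the inequalities
\[
 c-b\preceq c-a',\qquad a'+y'\preceq a+y,\qquad
 (b-a)(z+y')\preceq(z-a')(b+y).
\]
The last follows from $(z-a)(b+y)-(b-a)(z+y)=(z-b)(a+y)$.
\end{proof}

\begin{lemma}\label{lem:absorb}
There is a set $Y$ of $(\log n)^{O(1)}$ positions with the following
properties. It contains $M,m,m'$ and the close pair, if there is one,
and it contains at most five donors. If $i\in Y$ and $i,i+1,i+2$ are
all lower, then $i+1\in Y$. Finally,
\[
 \av C\geq\frac1{20}\sum_{\text{\rm donors }j\notin Y}\av{T_j}
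 +\sum_{i\in Y}\av{T_i}.
\]
\end{lemma}
\begin{proof}
Let $\rho=1.01$ and $B_p=\mathbb Z\cap[\rho^p,\rho^{p+1})$. A negative
index $i$ has type $(p,p')$ if the depth of $i+2$ lies in $B_p$ and
$\bar\tau_{i+1}\in B_{p'}$. A donor $j$ has type $(p,p')$ if its own
depth lies in $B_p$ and $\bar\tau_{j+1}\in B_{p'}$. Call a type
\emph{rich} if $\rho^{p+p'}\geq\lambda n$. By (T1), only $O(\log^4n)$
negative indices have types that are not rich.

Start with these indices, with $M,m,m'$ and with the close pair, and
close this set under the stated rule to obtain $Y$. The size bound
follows from (T2). An index added by the rule is lower and has a lower
predecessor, so it is not a donor.

Consider a rich type that occurs, and put $\mu=|B_p||B_{p'}|/n$. Both
$\rho^p$ and $\rho^{p'}$ are at least $\lambda$, and
$\mu/\log n\to\infty$. By (T1), the type has at most $(0.64+o(1))\mu$
upper and $(0.36+o(1))\mu$ lower negative indices. The type
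$(p-1,p'-1)$ has $(0.36+o(1))\mu/\rho^2$ upper and
$(0.64^2+o(1))\mu/\rho^2$ lower donors.

For each negative $i\notin Y$ of type $(p,p')$, average
Lemma~\ref{lem:compare} over the donors of type $(p-1,p'-1)$ on its
side, omitting the at most eight that lie in $Y\cup\{i-1,i,i+1\}$. Since
\[
 \frac{0.64\,\rho^2}{2\cdot0.36}<0.91,\qquad
 \frac{0.36\,\rho^2}{0.64^2}<0.91,
\]
at most $19/20$ of each donor term is used.
\end{proof}

\subsubsection{The remaining summands}

A level $k$ is \emph{middle} if $K<k<n-K$. A superscript $\circ$ means
that all middle gaps are set to zero. Thus $x_i^\circ=c^\circ$ unless
$i$ is extreme. Put
\[
 \delta=\max_e\Pr(\xi_e\text{ is middle}),\qquad \phi=2|Y|+2.
\]
Let $F$ consist of the edges $i,i+1$ for $i\in Y$ and at most two
arbitrary further edges, so that $|F|\leq\phi$. Define the polynomial
$V=D_F\sum_{i\in Y}T_i$.

\begin{lemma}\label{lem:remainder}
For $j=M$ and $j=m$, and also for $j=m'$ when $M=m+1$,
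\begin{equation}\label{eq:square}
 V^\circ\succeq\tfrac12\bigl((x_j-c)^2D_{F\setminus\{j,j+1\}}\bigr)^\circ
 \succeq0.
\end{equation}
Moreover,
\begin{equation}\label{eq:budget}
 \frac1{20}\sum_{\text{\rm donors }j\notin Y}\av{T_j}
 +\av{V^\circ/D_F}\leq\phi^2\delta.
\end{equation}
\end{lemma}
\begin{proof}
In proving~\eqref{eq:square} we set the middle gaps to zero and omit
the superscript. Only extreme indices contribute to $V$. For such an
$i$, the numerator of $T_i$ is $\succeq(x_i-c)^2$, unless $i+2$ is
extreme and on the same side. In that case $\{i,i+2\}\subseteq Y$ is the
only close pair. Let $a$ be the value at its member of smaller depth,
and let $b$ be the other value. Choose the common sign in $u=\pm(b-c)$
and $v=\pm(a-b)$ so that $u,v\succeq0$. Over the denominator
$L_iL_{i+1}L_{i+3}=2c(a+c)(b+c)$, the numerator of $T_i+T_{i+2}$ is
\begin{align*}
 2c(u+v)v+(a+c)u^2&\succeq c(u+v)^2&&\text{if }x_i=a,\\
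 b(u+v)^2+c(u^2+v^2)&\succeq\tfrac12(b+c)(u+v)^2&&\text{if }x_i=b.
\end{align*}
The second inequality is clear on the upper side. On the lower side,
$c-b=u$ and $c\succeq u+v$, so twice the difference is at least
\[
 2(u+v)(u^2+v^2)-u(u+v)^2=u^3+uv^2+2v^3.
\]
Thus the pair contributes at least the middle expression
in~\eqref{eq:square}, with $j$ its member of smaller depth. If $M$ or
$m$ belongs to the pair, it is that member. If $M=m+1$, there is no
such pair. This proves~\eqref{eq:square}.

Now restore the middle gaps. By~\eqref{eq:T},
$\sum_{i\in Y}T_i=\sum_{e\in F}A_e/L_e$, where $A_e=0$ for the loop and
otherwise
\[
 A_e=\mathbf1_Y(e-1)(x_{e-1}-c)-\mathbf1_Y(e)(x_e-c).
\]
We have $A_e+L_e\succeq0$. This needs checking only when $e-1\in Y$ and
$e\notin Y$, and then one of $e-1,e,e+1$ is upper. Hence
$V+|F|D_F\succeq0$. Discarding its monomials that contain a middle gap
gives
\[
 V\succeq V^\circ-|F|(D_F-D_F^\circ).
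\]
The quantity $\av{(D_F-D_F^\circ)/D_F}$ is the probability that some
edge of $F$ has a middle label, so it is at most $\phi\delta$. Now
\eqref{eq:budget} follows from Lemma~\ref{lem:absorb} and $\av C<0$.
\end{proof}

\begin{proposition}[Localization]\label{prop:local}
Let $w$ be typical, and let the monomial~\eqref{eq:monomial} have a
negative coefficient in $P$. If it is not degenerate, then
\[
 \sum_{t=2}^r\frac1{k_t}\leq n^{-1/11}.
\]
If it is degenerate, the same bound holds for the sum over those
$t\geq2$ with $k_t\leq n-2$.
\end{proposition}
\begin{proof}
\emph{Middle levels.} Let $I_+=(K/2,k_0]$ and $I_-=(k_0,n-K)$. By (T1),
each side has at least a constant multiple of $K$ donors $j\notin Y$ of
depth at most $K/2$ with $j+1$ lower. Apply Lemma~\ref{lem:span}(c) to
each of them. On the upper side use $I_+$ and the pairs $(x_j,c)$,
$(x_j,x_{j+2})$. On the lower side use $I_-$ and the pairs $(c,x_j)$,
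$(x_{j+2},x_j)$. This gives $\Pr(\xi_e,\xi_f\in I_\pm)\leq4\av{T_j}$.
Averaging over $j$ and using~\eqref{eq:budget}, we obtain
\begin{equation}\label{eq:pairs}
 \Pr(\xi_e,\xi_f\in I_\pm)=O(\phi^2\delta/K)\qquad(e\neq f).
\end{equation}

Let $\mathcal G$ be the set of edges $f$ with $K/2<\tau_f\leq K$ and
$f+1$ not extreme. Then $K/3\leq|\mathcal G|\leq K$. These edges always
have labels above $K/2$, so Lemma~\ref{lem:span}(b) gives
$\Pr(\xi_f\in I_+\cup I_-)\geq\delta/2$. For one choice of sign, the
number of $f\in\mathcal G$ with $\xi_f\in I_\pm$ therefore has mean
$z\geq K\delta/12$. Its second moment and~\eqref{eq:pairs} give
\[
 z^2\leq z+O(K\phi^2\delta)=O(\phi^2z).
\]
Hence $\delta=O(\phi^2/K)$. Put
$\varepsilon=9\phi^2\delta\leq n^{-1/5+o(1)}$.

If $l$ is the $t$th smallest middle label, then at least $t$ of the at
most $3l$ edges meeting $S_l$ always carry middle labels. So
$t\leq3l\delta$, and the middle levels contribute $O(\delta\log n)$ to
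the sum.

\emph{Levels at most $K$.} Given $e\neq f$, include both in $F$. Apply
Lemma~\ref{lem:span}(c) with $j=M$, $I=[1,K]$ and both pairs equal to
$(x_M,c)$, and set the middle gaps to zero. By~\eqref{eq:square}, the
probability that $\xi_e,\xi_f\leq K$ and $F$ has no middle label is at
most $8\av{V^\circ/D_F}$. Therefore
\begin{equation}\label{eq:top}
 \Pr(\xi_e,\xi_f\leq K)\leq8\phi^2\delta+\phi\delta\leq\varepsilon.
\end{equation}
If $t\geq2$ and $k_t\leq K$, counting ordered pairs of edges meeting
$S_{k_t}$ gives $t(t-1)\leq9k_t^2\varepsilon$. These $t$ thus contribute
$O(\sqrt\varepsilon\log n)$.

\emph{Levels at least $n-K$.} Let $j=m'$ in the degenerate case, and
$j=m$ otherwise. Some edge $f\notin\{j,j+1\}$ meets $S_{k_1}$, since
this can fail only if $\nu=0$ and $S_{k_1}=\{j+1\}$. Let $\Omega$ be
the event $\xi_j,\xi_{j+1}>K$. It is certain if $k_1>K$. Otherwise
Lemma~\ref{lem:span}(b) and~\eqref{eq:top} give
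\[
 1-\Pr(\Omega)\leq4\Pr(\xi_f\leq K)\leq4\Pr(\Omega)+8\varepsilon.
\]
In both cases $\Pr(\Omega)\geq1/6$.

Let $I=[n-K,\tau_j)$, and take any distinct edges
$e,e'\notin\{j,j+1\}$, included in $F$. The parts of $L_j$ and
$L_{j+1}$ with levels at least $n-K$ are $\preceq2c^\circ$. By
Lemma~\ref{lem:span}(a) for $(c,x_j)$ and by~\eqref{eq:square},
\[
 L_e^IL_{e'}^I(2c^\circ)^2D^\circ_{F\setminus\{e,e',j,j+1\}}
 \preceq8V^\circ.
\]
As in~\eqref{eq:top}, it follows that
$\Pr(\Omega\text{ and }\xi_e,\xi_{e'}\in I)\leq\varepsilon$. If there
are $B\geq3$ labels in $I$, summing over $e,e'$ gives
$(B-2)(B-3)/6\leq n^2\varepsilon$. So the levels in $I$ contribute
$O(\sqrt\varepsilon+1/n)$.

The three contributions add up to at most $n^{-1/10+o(1)}$.
\end{proof}

\subsection{Expansion of the localized coefficients}\label{sec:expansion}

\subsubsection{Leibniz weights}

For a set $U$ of indices in a list of levels, put
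$\Gamma=\sum_{t\in U}1/k_t$ and $\gamma_J=\prod_{t\in J}1/k_t$. We
abbreviate the subscripts of $\gamma$ as for $\partial$.

\begin{lemma}\label{lem:weights}
If $\Gamma\leq1/4$, then $\partial_UD>0$, and every $f$ that is smooth
near the base point satisfies
\[
 \frac{\partial_U(Df)}{\partial_UD}
 =\sum_{J\subseteq U}\omega_J\,\partial_Jf,
 \qquad 4^{-|J|}\gamma_J\leq\omega_J\leq\gamma_J.
\]
\end{lemma}
\begin{proof}
By Leibniz's rule it suffices to prove, for $J\subseteq U$ and
$t\in U\setminus J$, that
\[
 k_t\,\partial_JD\leq\partial_{J\cup\{t\}}D\leq4k_t\,\partial_JD.
\]
Now $\partial_JD$ is the sum of $\prod_{s\in J}L_{\pi(s)}(k_s)$ over
injections $\pi$ from $J$ to the edges. Letting $t$ use any edge gives
the upper bound $2(k_t+\nu)\partial_JD$. The assignments in which $t$
shares an edge with a given $s\in J$ have weight at most
$4(k_t+\nu)\partial_{J\setminus\{s\}}D$. By induction on $|J|$, this is
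at most $4(k_t+\nu)\partial_JD/k_s$. Subtracting these assignments
leaves at least $2(k_t+\nu)(1-2\Gamma)\partial_JD$.
\end{proof}

The $p$th elementary symmetric function of the $1/k_t$ is at most
$\Gamma^p/p!$. So if $\Gamma=o(1)$ and $|J_0|\leq2$, then
\begin{equation}\label{eq:sum}
 \sum_{J_0\subsetneq J\subseteq U}O(1)^{|J|}\,|J|!\,\gamma_J
 =O(\Gamma\gamma_{J_0}).
\end{equation}
Let $q(J)$ be the largest $Q_{st}$ with $s<t$ in $J$. If $|J|\geq2$ and
all levels in $J$ are at least $h$, then Lemma~\ref{lem:derivatives}
and~\eqref{eq:nq} give
\begin{equation}\label{eq:higher}
 |\partial_JC|\leq O(1)^{|J|}\,|J|!\,\lambda\,q(J).
\end{equation}

\begin{lemma}\label{lem:small}
Let $w$ satisfy \textup{(T1)} and \textup{(T3)}. Suppose that all
levels in $U$ are at least $h$ and that $\Gamma\leq2/h$. Then
$\partial_U(Df)\geq0$ for $f=C$, $f=C/L_e$ and $f=L_e^{-2}$.
\end{lemma}
\begin{proof}
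The first two functions have $\partial_Jf=0$ for $|J|\leq1$ and
$\partial_{st}f=Q_{st}$. By Leibniz's rule, both satisfy the
bound~\eqref{eq:higher}. By~\eqref{eq:sum}, the sum in
Lemma~\ref{lem:weights} is at least
\[
 \bigl(\tfrac1{16}-O(\lambda\Gamma)\bigr)
 \sum_{s<t}Q_{st}\gamma_{st}\geq0.
\]
For $f=L_e^{-2}$ the sum is $1+O(\Gamma)$.
\end{proof}

\subsubsection{Completeness of the obstructions}

\begin{proposition}[Typical exceptional words]\label{prop:complete}
For a typical word, $P$ has a negative coefficient if and only if there
is a cubic obstruction or the boundary obstruction.
\end{proposition}
\begin{proof}
One direction is Lemma~\ref{lem:obstruction}. For the other, assume
that there is no obstruction and that the monomial~\eqref{eq:monomial}
has a negative coefficient. We apply Proposition~\ref{prop:local} and
reach a contradiction in each of three cases.

\emph{Case 1: $k_1\geq h$.} Lemma~\ref{lem:small} applies with $f=C$
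and $U=\{1,\ldots,r\}$, so the coefficient is nonnegative.

\emph{Case 2: the monomial is degenerate.} Here $\alpha_1=1$ and
$\sum_{k=2}^{n-2}\alpha_k/k\leq n^{-1/11}$. Use~\eqref{eq:deletion}
with $u=X_2$. Its last summand is a polynomial with nonnegative
coefficients. So are $(a+b)\Sigma$ and $\Sigma(z-a)(d-b)$, because the
boundary obstruction is absent.

The shortened word has gaps $g_2,\ldots,g_{n-2}$ and $y=g_{n-1}+g_n$.
Expand $D'C'/L$ and $D'/L^2$ as power series in $g_2,\ldots,g_{n-2}$.
By (T6) and Lemma~\ref{lem:small}, their coefficients at monomials
dividing $g^\alpha$ are nonnegative multiples of powers of $y$. By
homogeneity, the exponents of these powers are at least
$n-4-n^{10/11}>0$. Hence $[g^\alpha]P\geq0$.

\emph{Case 3: the monomial is not degenerate and $k_1<h$.} Take
$U=\{2,\ldots,r\}$. Then $\Gamma\leq n^{-1/11}$, and all levels in $U$
exceed $h$. Write
\[
 \frac{\partial P}{\partial g_{k_1}}=DG,\qquad
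 G=\frac{\partial C}{\partial g_{k_1}}+\sigma C,\qquad
 \sigma=\sum_e\frac{L_e(k_1)}{L_e}.
\]
The function $G$ vanishes at the base point, and for $s<t$ in $U$,
\[
 \partial_sG=Q_{1s},\qquad
 \partial_{st}G=\partial_{1st}C+2(k_1+\nu)Q_{st}.
\]
Call the pair $s<t$ \emph{tight} if $Q_{1s}=0$, $Q_{st}>0$ and
$\Delta(k_1,k_s,k_t)=0$. Then $\partial_{st}G=0$. Every other pair
satisfies
\begin{equation}\label{eq:nontight}
 \partial_{st}G\geq\tfrac23Q_{st}-O(hQ_{1s}).
\end{equation}
If $Q_{1s}\geq1$, this follows from $\partial_{1st}C=O(k_1)$. If
$Q_{1s}=0$, then $\partial_{st}G=2\Delta\geq0$, since there is no cubic
obstruction. In that case $\Delta\geq1$ when $Q_{st}\in\{1,2\}$, and
$\Delta\geq Q_{st}-2$ when $Q_{st}\geq3$, by~\eqref{eq:theta}.

We next describe a tight pair $s<t$. By~\eqref{eq:theta},
$Q_{st}\leq2$ and $N_{1t}>0$, so (T4) gives $k_t\geq n-K$. Since
$\Theta<0$, there is $i\in S_{k_1}$ with $i-1\notin S_{k_t}$. These two
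positions form the only close pair. Hence (T5) applies, and
\[
 (k_1+\nu)Q_{st}=-\Theta\leq2.
\]
As $Q_{1s}=0$, we have $M+2\in S_{k_s}$, so $k_s>n^{0.55}$. Suppose
that $k_s\geq n-n^{0.55}$. Then (T5) gives $Q_{st}\geq2$, and
$Q_{st}\geq4$ unless $k_t=n-1$. This forces $\nu=0$, $k_1=1$ and
$(i-1,i)=(m,M)$, which is the degenerate case. Thus in every tight
pair, $k_s$ is central and $k_t\geq n-K$.

For $J\subseteq U$ with $|J|\geq3$, put
\[
 W(J)=\sum_{s\in J}Q_{1s}
 +\sum_{\substack{s<t\text{ in }J\\\text{not tight}}}Q_{st}.
\]
Suppose that $J$ contains a tight pair $s<t$, and let $u$ be a third
element of $J$.
\begin{itemize}
\item If $k_u\leq n^{0.55}$, then $Q_{1u}\geq1$ by (T5).
\item If $k_u$ is central, the pair $\{s,u\}$ is not tight, and it has
positive $Q$ by~\eqref{eq:qlower}.
\item If $k_u\geq n-n^{0.55}$, the pair $\{t,u\}$ is not tight, and it
has positive $Q$ by (T5).
\end{itemize}
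In each case $W(J)\geq1$. Since tight pairs have $Q_{st}\leq2$, every
$J$ with $|J|\geq3$ satisfies $q(J)\leq2W(J)$.

Now let $s<t<u$ be the least elements of such a set $J$. We claim that
$Q_{1s}+N_{1t}\leq6hW(J)$. The left side is at most $6k_1$, so we may
assume $W(J)=0$. Then $Q_{1s}=Q_{1t}=q(J)=0$. If $N_{1t}>0$, then (T4)
gives $k_t\geq n-K$, and two extreme positions are adjacent. By (T5),
$Q_{tu}\geq2$, a contradiction. This proves the claim.

Since $|\partial_J\sigma|\leq4h\,2^{|J|}|J|!$ for every $J$,
Lemma~\ref{lem:derivatives}(c), the bound~\eqref{eq:higher} and
Leibniz's rule now give
\begin{equation}\label{eq:G}
 |\partial_JG|\leq O(1)^{|J|}\,|J|!\,h\lambda\,W(J)\qquad(|J|\geq3).
\end{equation}
Let $E_1=\sum_{s\in U}Q_{1s}\gamma_s$, and let $E_2$ be the sum of
$Q_{st}\gamma_{st}$ over the pairs in $U$ that are not tight. By
Lemma~\ref{lem:weights}, \eqref{eq:sum}, \eqref{eq:nontight}
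and~\eqref{eq:G},
\[
 \frac{\partial_U(DG)}{\partial_UD}
 \geq\frac{E_1}4+\frac{E_2}{24}-O(h\lambda\Gamma)(E_1+E_2)\geq0,
\]
because $h\lambda\Gamma=o(1)$. So the coefficient is nonnegative.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $1\leq a,j\leq K$, let $\Omega_{a,j}$ be the set of words whose
only close pair is $(i-1,i)$, where $\tau_i=a$ and $\bar\tau_{i-1}=j$.
These sets are disjoint. Each has proportion $(1+O(K^2/n))/(n-1)$ in
$\W_n$.

Let $(k,l,l')$ be a cubic obstruction in a typical word.
By~\eqref{eq:theta}, $Q(l,l')\leq1$ and $N(k,l')>0$. If $k\geq h$,
then~\eqref{eq:nq} would give $\Delta\geq(k-2\lambda)Q(l,l')\geq0$.
Thus $k<h$, and $l'\geq n-K$ by (T4). Since $\Theta<0$, the word lies
in some $\Omega_{a,j}$ with $a\leq k$ and $j\leq n-l'$, and
$\Theta=-1-\chi_{i+1}$. Replacing $k$ by $a$ and $l'$ by $n-j$
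preserves the obstruction. So a typical word has a cubic obstruction
exactly when it lies in some $\Omega_{a,j}$ and, for some
$l\in[a,n-j]$,
\begin{equation}\label{eq:criterion}
 Q(a,l)=0,\qquad (a+\nu)\,Q(l,n-j)\leq\mathbf1_{S_l}(i+1).
\end{equation}

For a word in $\Omega_{a,j}$, let $\mathcal A$ be the set of positions
at distance two from the $a$ largest entries. Define $\mathcal B$ in
the same way for the $j$ smallest entries. These sets are disjoint,
have sizes $2a$ and $2j$, and contain no extreme position. Also
$i+1\in\mathcal B$. Given the places of the extreme ranks, all orders
on $\mathcal A\cup\mathcal B$ are equally likely.

If $a+\nu\geq2$, then~\eqref{eq:criterion} requires $Q(l,n-j)=0$. It is
solvable exactly when every entry on $\mathcal A$ exceeds every entry
on $\mathcal B$. This has conditional probability
\[
 p_{a,j}=\binom{2a+2j}{2a}^{-1}.
\]
If $a=1$ and $\nu=0$, the same holds with $i+1$ removed from
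$\mathcal B$, and the probability is $1/(j(2j+1))$.

A typical word with the boundary obstruction lies in $\Omega_{1,1}$,
where that obstruction has conditional probability $1/2$. There it is
implied by a cubic obstruction, since $m-1\in\mathcal A$ and
$m-2\in\mathcal B\setminus\{i+1\}$.

In the resulting series, the terms with $\max(a,j)>K$ sum to $O(1/K)$.
This is clear when $\min(a,j)=1$, and otherwise follows from
$p_{a,j}=O(\max(a,j)^{-4})$. By Lemma~\ref{lem:typical} and
Proposition~\ref{prop:complete}, the asserted formulas hold for
$\nu=0,1$ with
\[
 \kappa_1=\sum_{a,j\geq1}p_{a,j},\qquad
 \kappa_0=\kappa_1-\sum_{j\geq1}p_{1,j}
 +\frac12+\sum_{j\geq2}\frac1{j(2j+1)}.
\]

To evaluate these sums, put $v=1-u$ and use
$p_{a,j}=(2a+2j+1)\int_0^1u^{2a}v^{2j}\,du$. Summing under the
integral gives
\begin{align*}
 \kappa_1&=\int_0^1\frac{uv}{(1+u)(1+v)}
 \Bigl(1+\frac2{1-u^2}+\frac2{1-v^2}\Bigr)du\\
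 &=\Bigl(1-\frac43\log2\Bigr)+4\int_0^1\frac{u\,du}{(1+u)^2(2-u)}
 =\frac13+\frac49\log2,
\end{align*}
since the last integral is $\frac49\log2-\frac16$. Also
$\sum_{j\geq1}p_{1,j}=2\log2-1$ and
$\sum_{j\geq2}1/(j(2j+1))=\frac53-2\log2$. Hence
$\kappa_0=\frac72-\frac{32}9\log2$.

Finally, for $\nu=1$, every solution of~\eqref{eq:criterion} has
$Q(l,n-j)=0$. By Lemma~\ref{lem:obstruction}, every typical word of
$\E_n^1$ lies in $\E_n^*$. The remaining assertions follow
from~\eqref{eq:chain} and Lemma~\ref{lem:typical}.
\end{proof}

\section{Discussion}

Almost every exceptional word has one of its smallest entries
immediately before one of its largest. Whether such a typical word is
exceptional is decided by the order of the entries at distance two from
the largest and smallest ones. A single factor $H$ certifies a
proportion tending to $1-\kappa_1/\kappa_0$ of the exceptional words,
about $38\%$. Higher powers of $H$, and other homogeneous multipliers
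that are positive at the constant tuples, certify only a vanishing
proportion more. The rest need a different kind of certificate, such as
the circuits and subdivisions of~\cite{guo,xuyu}, or have a
counterexample in their cone.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lrr@{}}
\toprule
Dimension & $|\E_n^0|$ & $|\E_n^0|/(n-2)!$\\
\midrule
$n=9$~\cite{guo} & $3{,}505$ & $0.695$\\
$n=11$~\cite{xuyu} & $270{,}183$ & $0.745$\\
\midrule
$n\to\infty$ (Theorem~\ref{thm:main}) & & $1.035$\\
\bottomrule
\end{tabular}
\caption{The two computed exception counts and the limiting
ratio.}\label{tab:counts}
\end{table}

Table~\ref{tab:counts} compares the limit with the known counts. Our
estimates require very large $n$ and do not recover those counts. The
theorem also shows that the proportion of cones containing an actual
counterexample is $O(1/n)$. We do not determine the true order of that
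proportion.

\end{document}
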